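\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\sdim}{sdim}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ocost}{ocost}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Bad}{Bad}

\title{Near Linear Time Approximation Schemes for Clustering\\ with Low-dimensional Solutions}
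\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$-median, $k$-means and facility location, a set $X$ of $n$ clients is served by centers chosen from a set $Y$ of $m$ candidates. Driemel, H\"ockendorff, Psarros, Sohler and Yue recently gave $(1+\eps)$-approximations for $k$-median and facility location when one of $X$ and $Y$ has doubling dimension $\ddim$. Their running time is $2^{2^t}\tilde O(n+m)$ with $t=O(\ddim\log\frac{\ddim}{\eps})$.

We obtain the same running time under a weaker hypothesis, which allows both $X$ and $Y$ to be high-dimensional. For points in $\ell_2$ or $\ell_1$ of any dimension, and for any $k$, it suffices that the $k$ centers of \emph{one optimal solution} have doubling dimension $\ddim$. More generally, the output costs at most $1+\eps$ times as much as the best solution of that dimension. In Euclidean space the centers may also be placed freely. In arbitrary metrics, the same algorithm covers both partially doubling cases, as well as sums of one metric of each kind. All results hold for every fixed power of the distances, and so for $k$-means.

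The first main tool is a random net hierarchy that is doubling on every input and abandons only as many clients as the unknown solution can pay for. The second is a surrogate cost that can be minimized by a dynamic program without portals.
\end{abstract}

\section{Introduction}

Center-based clustering summarizes a set $X$ of data points, or clients, by a few centers taken from a set $Y$ of candidates. The $k$-median and $k$-means problems allow $k$ centers and charge each client its distance, respectively its squared distance, to the nearest one. Facility location charges for each center instead of limiting their number. These problems are APX-hard in general metrics \cite{GK99,JMS02}, and $k$-means remains so in Euclidean space \cite{ACKS15}.

Near linear time approximation schemes are known in two main regimes. In the first, $k$ is constant and the points lie in a Euclidean space of any dimension \cite{KSS10}. In the second, $k$ is arbitrary and the input is low-dimensional. Cohen-Addad, Feldmann and Saulpic \cite{CFS21} treated the case where $X\cup Y$ has bounded doubling dimension. Driemel et al.\ \cite{DHPSY26} showed for $k$-median and facility location that it is enough to bound the dimension of $X$ or the dimension of $Y$, using a separate technique for each case.

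One motivation in \cite{DHPSY26} is that data often lies near a low-dimensional structure. But such data need not be doubling. Place $k$ points on a curve in $\RR^D$, surround each by a cloud of high-dimensional noise, and allow centers at the data points or anywhere in $\RR^D$. Then neither $X$ nor $Y$ is doubling, and $k$ may be large. The only low-dimensional object is the solution that we are trying to find.

We show that this is enough. Our algorithm is not told where the low-dimensional structure lies, and its running time is that of \cite{DHPSY26}. The two partially doubling theorems of that paper follow as special cases.

\subsection{Problem Definitions}

Fix a constant $z\ge1$. An instance consists of a metric space $(X\cup Y,\dist)$ with $|X|=n$ and $|Y|=m$, an integer $k\geq 1$, and opening costs $\ocost(y)\ge0$ for $y\in Y$. A \emph{solution} is a nonempty set $F\subseteq Y$ with $|F|\le k$, and
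\[
\cost(F):=\sum_{x\in X}\dist(x,F)^z+\ocost(F),\qquad \ocost(F):=\sum_{f\in F}\ocost(f).
\]
We call the task of minimizing this cost the \emph{clustering problem}. It includes $k$-median and $k$-means (zero opening costs, $z=1,2$) and facility location ($k=m$, $z=1$). An \emph{assigned solution} $(S,\sigma)$ also specifies a map $\sigma\colon X\to S$, and $\cost(S,\sigma)$ charges $\dist(x,\sigma(x))^z$ to client $x$. Distance evaluations and arithmetic operations take constant time unless stated otherwise.

The doubling dimension $\ddim(A)$ is the least $s$ such that each ball of $(A,\dist)$ is covered by $2^s$ balls of half its radius. We work with two other parameters. The first concerns a single solution. It asks that a few of its centers serve any bounded region almost as well as all of them. Let $\pi_F(x)$ be a center of $F$ nearest to $x$, with ties broken in a fixed way.

\begin{definition}[Service dimension]\label{def:sdim}
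A solution $F$ has $\sdim(F)\le d$ if the following holds for all $R>0$ and $\eta\in(0,1]$. For each $A\subseteq X$ with $\diam(A\cup\pi_F(A))\le R$ there is $F'\subseteq\pi_F(A)$ with $|F'|\le(2/\eta)^d$ and
\[
\dist(x,F')\le\dist(x,F)+\eta R\qquad\text{for all }x\in A.
\]
\end{definition}

The service dimension is at most $\log_2k$, and it is $O(\min\{\ddim(F),\ddim(X),\ddim(Y)\})$ by Lemma~\ref{lem:sum}.

The second parameter limits how many centers a small set of clients can tell apart. We say that $Z\subseteq X$ \emph{$\delta$-distinguishes} $y$ and $y'$ if $|\dist(x,y)-\dist(x,y')|>\delta$ for some $x\in Z$.

\begin{definition}[Entropy]\label{def:entropy}
An instance has \emph{$\eta$-entropy} at most $H$ if $|Y'|\le(2|Z|)^H$ whenever $\emptyset\ne Z\subseteq X$, $Y'\subseteq Y$, $\diam(Z\cup Y')\le R$, and $Z$ $\eta R$-distinguishes every two centers of $Y'$.
\end{definition}

This is a covering number condition of the kind used in learning theory. It does not force low dimension: every instance in $\ell_1$ or $\ell_2$ has $\eta$-entropy $O(\eta^{-2})$ (Lemma~\ref{lem:negtype}).

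\subsection{Our Results}

Hidden constants depend only on $z$. The notation $\tilde O$ hides a fixed power of $\log(n+m)$.

\begin{theorem}\label{thm:main}
There are a constant $c>0$ and a randomized algorithm with the following properties. The input is an instance of the clustering problem, $\eps\in(0,\frac12)$, and integers $d,H\ge1$ such that the instance has $(c\,\eps^{z+6}/d^2)$-entropy at most $H$. The algorithm returns an assigned solution in time $2^{2^t}\cdot\tilde O(n+m)$, where
\[
t\in O\Big(d\log\frac d\eps+\log H\Big).
\]
For every solution $F^*$ with $\sdim(F^*)\le d$, the output has cost at most $(1+\eps)\cost(F^*)$ with probability at least $0.9$.
\end{theorem}

The solution $F^*$ need not be optimal. The main consequence makes no assumption on $X$, $Y$ or $k$.

\begin{corollary}\label{cor:euclid}
Let $X,Y\subseteq\RR^D$, with the $\ell_1$ or $\ell_2$ distance, and let $\ddim\ge1$. There is a randomized algorithm with running time $2^{2^t}D\cdot\tilde O(n+m)$, where $t\in O(\ddim\log\frac{\ddim}\eps)$, such that for every solution $F^*$ with $\ddim(F^*)\le\ddim$ the output has cost at most $(1+\eps)\cost(F^*)$ with probability at least $0.9$. For $\ell_2$ and uniform opening costs, the same holds for $Y=\RR^D$, in time $2^{2^t}D\cdot\tilde O(n)$.
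\end{corollary}

Thus Euclidean $k$-means and $k$-median have near linear time approximation schemes whenever some optimal set of centers is doubling. A set of $k$ points has doubling dimension at most $\log_2k$, so this includes the regime of constant $k$, although with a worse dependence on $k$ than in \cite{KSS10}.

The second consequence holds in general metrics and needs no promise about the optimum.

\begin{corollary}\label{cor:sum}
Suppose that $\dist=\dist_1+\dist_2$ for two pseudometrics on $X\cup Y$, which need not be known, and that $(X,\dist_1)$ and $(Y,\dist_2)$ have doubling dimension at most $\ddim$, where $\ddim\ge1$. Then a $(1+\eps)$-approximation for the clustering problem can be computed with probability at least $0.9$ in time $2^{2^t}\cdot\tilde O(n+m)$, where $t\in O(\ddim\log\frac{\ddim}\eps)$.
\end{corollary}

For $z=1$, the cases $\dist_1=0$ and $\dist_2=0$ give Theorems~1.3 and~1.4 of \cite{DHPSY26}. The corollary extends them to $k$-means, to opening costs combined with a bound $k$, and to instances in which neither side is doubling.

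Neither parameter can be removed from Theorem~\ref{thm:main}. Without the dependence on $d$, it would give a polynomial time approximation scheme for Euclidean $k$-means, which is APX-hard \cite{ACKS15}. Without the dependence on $H$, the choice $d=\lceil\log_2k\rceil$ would give an approximation scheme for metric $k$-median parameterized by $k$, which is ruled out by (randomized) Gap-ETH \cite{CGKLL19}.

\subsection{Technical Overview}

\paragraph{Finding the low-dimensional structure.}
The algorithms of \cite{CFS21,DHPSY26} start from nets of a doubling set that is part of the input. We have no such set. At each scale we build a greedy net of the clients in random order, but refuse a point if its neighborhood already holds $2^{O(d)}$ net points. Clients left uncovered take no part in the finer scales. The resulting hierarchy is doubling by construction. A tight set of clients that $F^*$ serves cheaply is lost only if many expensive clients nearby precede all of its members. As a result, the expected number of lost clients is at most twice the number of expensive ones. The geometry that the hierarchy fails to resolve is therefore worth only $O(\cost(F^*))$.

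\paragraph{A surrogate cost.}
We group the clients by net points and replace each group by a sample whose size does not depend on $n$. The service dimension lets us serve a group by boundedly many centers, and the entropy makes the sample accurate for all such choices. A group may also be far from every open center. To handle this, we write its cost as a telescoping sum over scales. Each summand is evaluated in one cluster of a random decomposition and sees only the centers in that cluster. Hence no information about the outside of a cluster is needed, and there are no portals.

\paragraph{Cut groups.}
A group is placed in the clusters of the center that serves it in the current solution $S$. If the decomposition separates a center of $S$ from $F^*$ at too high a level, the analysis swaps that center into $F^*$. This exchange is due to \cite{CFS21}, as is the idea of repeating the whole procedure to improve $S$. Evaluating clients and attaching candidates at inner nodes of the decomposition follows the revealed clients and the ornaments of \cite{DHPSY26}. Changing the place of a point in the decomposition without moving it in the metric appears in \cite{HJKY25}.

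\subsection{Further Related Work}

Approximation schemes for $k$-median in low-dimensional Euclidean space go back to \cite{ARR98,KR07}. For doubling metrics, Talwar \cite{Tal04} gave a quasi-polynomial scheme, and Friggstad, Rezapour and Salavatipour \cite{FRS19} gave a polynomial one by local search. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn \cite{CKSS26} recently obtained time $2^{\tilde O(\eps^{1-D})}\tilde O(n)$ in $\RR^D$ for fixed $D$, with an almost matching lower bound and a related improvement for doubling metrics. These results need the whole input to be low-dimensional, and we do not improve their exponents on such inputs. Huang, Jiang, Krauthgamer and Yue \cite{HJKY25} solved uniform facility location for doubling clients with facilities anywhere in $\RR^D$. Uniform sampling from groups of clients of comparable cost is a standard tool for coresets \cite{Che09,BCJ22}.

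\section{Preliminaries}\label{sec:prelim}

Let $N:=n+m$, let $B(u,r)$ be the closed ball of radius $r$ around $u$, and set $\dist(x,\emptyset):=\infty$. A point of $X\cap Y$ counts as two points at distance zero. We assume that $1/\eps$ is a sufficiently large power of two, at least $256$, and that the $\eta$-entropy is at most $H$ for
\[
\eta:=\eps^{z+6}/d^2 .
\]
We prove the ratio $1+O(\eps)$, and Theorem~\ref{thm:main} follows by rescaling $\eps$. By convexity, for $a,r\ge0$,
\begin{equation}\label{eq:power}
(a+O(\eps)r)^z\le(1+O(\eps))\,a^z+O(\eps)\,r^z .
\end{equation}

Fix a solution $F^*$ with $\sdim(F^*)\le d$ and write $\pi:=\pi_{F^*}$. Deleting unused centers, we may assume $F^*=\pi(X)$.

\begin{lemma}[Packing]\label{lem:packing}
Let $r>0$ and let $A\subseteq X$ satisfy $\diam(A)\le\kappa r$ and $\dist(x,F^*)\le r$ for all $x\in A$. Then $A$ can be split into at most $(2\kappa+4)^d$ sets of diameter at most $4r$.
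\end{lemma}
\begin{proof}
Apply Definition~\ref{def:sdim} with $R=(\kappa+2)r$ and accuracy $1/(\kappa+2)$. Every client of $A$ is within $2r$ of one of at most $(2\kappa+4)^d$ centers.
\end{proof}

The next lemma is proved in Appendix~\ref{app:aspect}. Here $c_0$ is a constant that depends only on $z$.

\begin{lemma}\label{lem:aspect}
In time $2^{O(d)}\tilde O(N)$ one can compute an assigned solution $(S_0,\sigma_0)$, of cost $U$, and a partition of $X\cup Y$ into \emph{pieces} of diameter at most $N^{c_0}U^{1/z}$, such that each client $x$ shares its piece with $\sigma_0(x)$. With probability at least $0.99$ the following holds: if $\cost(F^*)<U$, then $U\le N^{c_0}\cost(F^*)$ and each client $x$ shares its piece with $\pi(x)$.
\end{lemma}

The algorithm stops if $U=0$, and in any case it returns the best assigned solution that it has seen. So we condition on the event in the lemma and assume $\cost(F^*)<U$.

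We delete the centers of opening cost above $U$ and the pieces without clients. We declare points in different pieces to be at infinite distance. This preserves $\pi$ and the bounds $d$ and $H$, since a set of finite diameter lies in one piece. Finally we scale distances, and opening costs accordingly, so that $U=nN^{c_0}$. From now on,
\begin{equation}\label{eq:scale}
\cost(F^*)\ge n,\qquad\text{and every piece has diameter at most }2^L,\text{ where }L=O(\log N).
\end{equation}

\section{A Metric Decomposition for an Unknown Solution}\label{sec:decomp}

\subsection{Capped Random Nets}

\begin{lemma}\label{lem:nets}
In time $2^{O(d)}\tilde O(N)$ one can compute random sets $X_0\subseteq X_1\subseteq\cdots$ with $X_i=X$ for $i\ge L$, sets $\cN_i\subseteq X_i$, and maps $p_i\colon X_i\to\cN_i$, such that:
\begin{enumerate}[label=(\arabic*)]
\item $\dist(x,p_i(x))\le2^{i+1}$ for all $x\in X_i$.
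\item $|\cN_i\cap B(u,\kappa2^i)|\le\kappa^{O(d)}$ for every point $u$ and every $\kappa\ge2$.
\item With $\lev(x):=\min\{i:x\in X_i\}$, we have $\E\sum_{x\in X}2^{z\lev(x)}=O(\cost(F^*))$.
\end{enumerate}
The lists $\cN_i\cap B(u,10\cdot2^i)$, for all $i$ and all $u\in X\cup Y$, are computed in the same time.
\end{lemma}

\begin{proof}
Let $\lambda:=2^{9d}$. For $i\ge L$, let $\cN_i$ contain one fixed client of each piece. For $i=L-1,\dots,0$, start with $\cN_i=\emptyset$ and scan the clients $x\in X_{i+1}$ in a fresh uniformly random order.
\begin{itemize}
\item If $\dist(x,\cN_i)\le2^i$, skip $x$.
\item Otherwise, if $|\cN_i\cap B(x,10\cdot2^i)|\ge2\lambda$, \emph{refuse} $x$.
\item Otherwise, add $x$ to $\cN_i$.
\end{itemize}
After the scan, let $X_i:=\{x\in X_{i+1}:\dist(x,\cN_i)\le2^{i+1}\}$, and let $p_i(x)$ be a nearest point of $\cN_i$. This gives (1).

\paragraph{Property (2).}
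A subset of $\cN_i$ of diameter at most $10\cdot2^i$ has at most $2\lambda$ points, because its last point was not refused. Let $\nu(\kappa)$ be the maximum of $|\cN_i\cap B(u,\kappa2^i)|$ over $i$ and $u$. Then $\nu(5)\le2\lambda$. Call $p_{i+1}(q)$ the parent of $q\in\cN_i$. If $q\in B(u,\kappa2^i)$, its parent lies in $B(u,(\kappa/2+2)2^{i+1})$. Points with a common parent are within $8\cdot2^i$ of each other. Hence $\nu(\kappa)\le2\lambda\,\nu(\kappa/2+2)$, and by induction $\nu(4+2^j)\le(2\lambda)^{j+1}$.

\paragraph{Property (3).}
Fix $i<L$ and condition on $X_{i+1}$. Call $x\in X_{i+1}$ \emph{cheap} if $\dist(x,F^*)\le2^{i-3}$, and \emph{expensive} otherwise. Let $e$ be the number of expensive clients. Take a maximal set of cheap clients with pairwise distances above $2^{i-1}$, and attach every cheap client to a member of this set within distance $2^{i-1}$. This splits the cheap clients into \emph{classes} of diameter at most $2^i$. By Lemma~\ref{lem:packing}, applied to members of the maximal set with $r=2^{i-3}$ and $\kappa=168$, a ball of radius $10\cdot2^i$ meets at most $340^d\le\lambda$ classes.

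Consider a class $A$ and its first client $x$ in the scan. If $x$ is not refused, then $\dist(x,\cN_i)\le2^i$, so $A\subseteq X_i$. If $x$ is refused, then $B(x,10\cdot2^i)$ already contains $2\lambda$ net points. Net points are more than $2^i$ apart, so each class contains at most one, and at least $\lambda$ of these net points are expensive. They precede all of $A$ in the scan.

Let $e_A$ be the number of expensive clients within $10\cdot2^i$ of $A$. Each of them precedes all of $A$ with probability $1/(|A|+1)$. By Markov's inequality, $\Pr[A\not\subseteq X_i]\le e_A/(\lambda|A|)$. Since $\sum_Ae_A\le\lambda e$,
\[
\E|X_{i+1}\setminus X_i|\le e+\sum_A\frac{e_A}{\lambda}\le2e\le2\,|\{x\in X:\dist(x,F^*)>2^{i-3}\}|.
\]
Summing over the levels and using \eqref{eq:scale},
\[
\E\sum_{x\in X}2^{z\lev(x)}\le n+2\sum_{x\in X}\ \sum_{i:\,2^i<8\dist(x,F^*)}2^{z(i+1)}=O(\cost(F^*)).
\]

\paragraph{Time complexity.}
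If $q\in\cN_i$ is within $10\cdot2^i$ of $u$, then its parent is within $7\cdot2^{i+1}$ of $u$ and so appears in the level $i+1$ list of $u$. Thus, at any moment of the scan, we find $\cN_i\cap B(u,10\cdot2^i)$ among the current children of the points in that list. There are $2^{O(d)}$ such children.
\end{proof}

Only property (3) uses $F^*$. The other properties and the time bound hold on every input.

\subsection{Hierarchical Decomposition}

We apply the random partition of \cite{CKR04,Tal04} to these nets. Independently for each level $\ell\ge0$, choose $\beta_\ell\in[4,8]$ uniformly and a uniformly random order of $\cN_\ell$. The \emph{level $\ell$ label} of a point $u\in X\cup Y$ is the first point of $\cN_\ell$ within distance $\beta_\ell2^\ell$ of $u$. If there is none, the label is $\bot$. The \emph{level $\ell$ cluster} of $u$ consists of the points that have the same labels as $u$ at all levels $\ell'\ge\ell$. The clusters are nested, and for $\ell\ge L$ they are the pieces. A set is \emph{cut} at level $\ell$ if its level $\ell$ labels are not all equal.

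\begin{lemma}\label{lem:cut}
For every point $u$, $r\ge0$ and $R>0$, the probability that $B(u,r)$ is cut at some level $\ell$ with $2^\ell\ge R$ is $O(dr/R)$.
\end{lemma}
\begin{proof}
It suffices to prove the bound $O(dr/2^\ell)$ for one level, and we may assume $r\le2^\ell$. Let $q_1,\dots,q_s$ be the points of $\cN_\ell\cap B(u,9\cdot2^\ell)$, sorted by distance from $u$. Then $s\le2^{O(d)}$. Let $q_j$ be the first point in the random order with $\dist(u,q_j)\le\beta_\ell2^\ell+r$. If there is none, the whole ball has label $\bot$. If $\dist(u,q_j)\le\beta_\ell2^\ell-r$, the whole ball has label $q_j$. So a cut requires an index $j$ such that $|\beta_\ell2^\ell-\dist(u,q_j)|\le r$ and $q_j$ precedes $q_1,\dots,q_{j-1}$. This has probability at most $\sum_{j\le s}\frac{2r}{4\cdot2^\ell}\cdot\frac1j=O(dr/2^\ell)$.
\end{proof}

\section{Clustering with Low-dimensional Solutions}\label{sec:main}

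The algorithm works in rounds. A round receives the nets and an assigned solution $(S,\sigma)$ of finite cost, and it produces a new assigned solution. Until Section~\ref{sec:correct}, the nets and $(S,\sigma)$ are fixed, and expectations refer to the fresh labels and samples of the round. We set
\[
h:=\Big\lceil\log_2\frac d{\eps^2}\Big\rceil,\quad
w:=h+\log_2\frac1\eps,\quad
b:=\Big(\frac2{\eps^2}\Big)^d,\quad
M:=\Big\lceil\frac{bH}{\eps^{2z+2}}\Big\rceil^2,\quad
\theta_i:=\frac{2^i}\eps .
\]
Note that
\begin{equation}\label{eq:h}
2^{i+h}\ge(d/\eps)\,\theta_i\qquad\text{and}\qquad 2^{i+h-w}=\eps2^i .
\end{equation}

\subsection{The Surrogate Cost}

\paragraph{Groups.}
For a client $x$, let $i(x)$ be the least $i\ge\lev(x)$ with $2^i\ge\dist(x,\sigma(x))$. Then $i(x)\le L$. Partition the clients into \emph{groups} according to the pair $(i(x),p_{i(x)}(x))$. A group $g$ has a level $i_g$ and a radius $r_g:=2^{i_g}$. Fix a member $x_g\in g$. We call $s_g:=\sigma(x_g)$ the \emph{anchor} of $g$, and write $p_i(g):=p_i(x_g)$ for $i\ge i_g$. For $x\in g$ and $i\ge i_g$,
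\begin{equation}\label{eq:group}
\diam(g)\le4r_g,\quad\dist(x,s_g)\le5r_g,\quad\dist(s_g,p_i(g))\le3\cdot2^i,\quad\dist(x,p_i(g))\le6\cdot2^i .
\end{equation}
Additive errors will be charged to
\begin{equation}\label{eq:W}
W:=\sum_g|g|\,r_g^z\le\sum_{x\in X}2^{z\lev(x)}+2^z\cost(S,\sigma).
\end{equation}
From each group $g$ we draw a multiset $Z_g$ of $M$ independent uniform samples.

\paragraph{The forest.}
For $i_g\le i\le L+1$, let $C_i(g)$ be the level $i+h$ cluster of $s_g$. These clusters are the \emph{nodes} of a forest, in which $C_{i+1}(g)$ is the parent of $C_i(g)$ and the roots are the pieces. Clusters of different levels count as different nodes. A node counts as its own ancestor and descendant. There are at most $n(L+2)$ nodes. In each node $C$ fix an anchor $s_C\in C$. The \emph{home} of a center is the lowest node that contains it.

By \eqref{eq:group}, no label of $s_g$ at a level $\ell\ge i_g$ is $\bot$. So a node of level $\ell$ has diameter at most $16\cdot2^\ell$. Its children have distinct labels in $\cN_{\ell-1}\cap B(s_C,40\cdot2^{\ell-1})$, so there are $2^{O(d)}$ of them.

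Let $C$ have level $\ell=i+h$. Its \emph{test set} $T(C)\subseteq X$ contains $p_i(g)$ for every group with $C_i(g)=C$, and also $Z_g$ if in addition $i_g=i$. All test points are within $21\cdot2^\ell$ of every point of $C$. By Lemma~\ref{lem:nets}(2), there are at most $P=(d/\eps)^{O(d)}$ distinct points $p_i(g)$ among them. In particular at most $P$ groups have $C_{i_g}(g)=C$. Let $T^+(C)$ be the union of $T(C')$ over the ancestors $C'$ that are fewer than $w$ levels above $C$. Then
\begin{equation}\label{eq:test}
|T^+(C)|\le wP(M+1),\qquad\diam(T^+(C)\cup C)\le42\cdot2^{\ell+w}.
\end{equation}

\paragraph{Candidate lists.}
Scan the centers with home $C$ by nondecreasing opening cost. Keep a center if $T^+(C)$ $2^{\ell-w}$-distinguishes it from all centers kept so far. The resulting list $Y_C$ has three properties.
\begin{enumerate}[label=(Y\arabic*)]
\item Every point of $Y_C$ is within $17\cdot2^\ell$ of $s_C$.
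\item For each center $y$ with home $C$ there is $y'\in Y_C$ with $\ocost(y')\le\ocost(y)$ and $\dist(u,y')\le\dist(u,y)+2^{\ell-w}$ for all $u\in T^+(C)$.
\item $|Y_C|\le K:=(2wP(M+1))^H$.
\end{enumerate}
The first two are immediate. The third follows from \eqref{eq:test} and Definition~\ref{def:entropy}, because $2^w\le2d/\eps^3$ and hence $\eta\cdot42\cdot2^{\ell+w}\le2^{\ell-w}$.

\paragraph{Selections and views.}
Given sets $F_C\subseteq Y_C$ for all nodes, call a node \emph{occupied} if $F_{C'}\ne\emptyset$ for one of its descendants $C'$. The family $\mathbf F=(F_C)_C$ is a \emph{selection} if $\sum_C|F_C|\le k$ and all roots are occupied. The \emph{view} $V_C\subseteq Y$ from a node $C$ consists of
\begin{itemize}
\item the centers in $F_{C'}$, for all descendants $C'$ fewer than $w$ levels below $C$, and
\item the point $s_{C'}$, for all occupied descendants $C'$ exactly $w$ levels below $C$.
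\end{itemize}

\begin{lemma}\label{lem:view}
\begin{enumerate}[label=(\alph*)]
\item In any selection, each point of $V_{C_i(g)}$ is within $33\eps2^i$ of a selected center.
\item Let $F$ be a solution with a center in every piece. There is a selection of opening cost at most $\ocost(F)$ with the following property. For each node $C=C_i(g)$ and each $y\in F\cap C$, some $\tilde y\in V_C$ satisfies $\dist(u,\tilde y)\le\dist(u,y)+16\eps2^i$ for all $u\in T(C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:h}, a node $C'$ that is $w$ levels below $C_i(g)$ has diameter at most $16\eps2^i$. If it is occupied, then by (Y1) some selected center is within $17\eps2^i$ of a point of $C'$. This proves (a).

For (b), select for each $y\in F$ the center $y'$ from (Y2), at the home of $y$. Let $y\in C$. If the home of $y$ is fewer than $w$ levels below $C$, take $\tilde y=y'$. Otherwise $y$ lies in an occupied node $C'$ exactly $w$ levels below $C$, and we take $\tilde y=s_{C'}$.
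\end{proof}

\paragraph{The cost of a selection.}
Let $\psi_i(a):=\min\{a,\theta_i\}^z-\min\{a,\theta_{i-1}\}^z$. This function is nondecreasing, zero for $a\le\theta_{i-1}$, and constant for $a\ge\theta_i$. Define
\begin{align*}
\head_g&:=\min_{Q\subseteq V_{C_{i_g}(g)},\ |Q|\le b}\ \frac1M\sum_{x\in Z_g}\min\{\dist(x,Q),\theta_{i_g}\}^z,\\
\tail_g&:=\sum_{i=i_g+1}^{L+1}\psi_i(\Delta_i(g)),\qquad\text{where }\Delta_i(g):=\dist\big(p_i(g),V_{C_i(g)}\big),\\
\Psi(\mathbf F)&:=\sum_C\ocost(F_C)+\sum_g|g|\,(\head_g+\tail_g).
\end{align*}

\subsection{Structural Lemmas}

We show that the samples are accurate, that $\Psi$ does not underestimate the true cost by much, and that some selection has $\Psi$ close to $\cost(F^*)$. When a group $g$ is fixed, we write $r=r_g$, $\theta=\theta_{i_g}=r/\eps$ and $\Delta_i=\Delta_i(g)$. Let
\[
\err_g:=\sup_{Q\subseteq Y,\ |Q|\le b}\Big|\frac1M\sum_{x\in Z_g}\min\{\dist(x,Q),\theta\}^z-\frac1{|g|}\sum_{x\in g}\min\{\dist(x,Q),\theta\}^z\Big|.
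\]

\begin{lemma}[Sampling]\label{lem:sample}
$\E[\err_g]=O(\eps)\,r_g^z$.
\end{lemma}
\begin{proof}
Let $f_Q(x):=\min\{\dist(x,Q),\theta\}^z$, let $x_1,\dots,x_M$ be the samples, and let $\xi_1,\dots,\xi_M$ be independent uniform signs. We use two standard facts (see \cite[Section~3]{BBL05}). By symmetrization,
\[
\E[\err_g]\le2\,\E\sup_Q\Big|\frac1M\sum_j\xi_jf_Q(x_j)\Big|.
\]
By Massart's lemma, any $J$ vectors $v\in[0,\theta^z]^M$ satisfy $\E\max_v|\frac1M\sum_j\xi_jv_j|\le\theta^z\sqrt{2\ln(2J)/M}$.

Fix the samples. Centers at distance at least $\theta$ from $g$ do not affect $f_Q$. The other centers, together with $g$, form a set of diameter at most $3\theta$. Among them take a maximal set $Y'$ whose members are pairwise $3\eta\theta$-distinguished by $Z_g$. Then $|Y'|\le(2M)^H$. Replacing each center of $Q$ by a member of $Y'$ that is not distinguished from it changes every $f_Q(x_j)$ by at most $3z\eta\theta^z$. At most $((2M)^H+1)^b$ sets $Q$ remain. Therefore
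\[
\E[\err_g]\le O(\theta^z)\Big(\eta+\sqrt{bH\log(2M)/M}\Big)=O(\eps^{z+1})\,\theta^z=O(\eps)\,r^z.\qedhere
\]
\end{proof}

\begin{lemma}[From selections to solutions]\label{lem:sound}
Given a selection $\mathbf F$, one can assign the clients to $S':=\bigcup_CF_C$ by a map $\sigma'$ such that
\[
\cost(S',\sigma')\le(1+O(\eps))\Big(\Psi(\mathbf F)+\sum_g|g|\err_g\Big)+O(\eps)W .
\]
\end{lemma}
\begin{proof}
Fix a group $g$. Let $j>i_g$ be the least index with $\Delta_j<\theta_j$. It exists because the root is occupied, so that $\Delta_{L+1}\le2^L$. Put $a:=\max\{\Delta_j,\theta_{j-1}\}$. The summands of $\tail_g$ with $i<j$ equal $\theta_i^z-\theta_{i-1}^z$, and the one with $i=j$ equals $a^z-\theta_{j-1}^z$. Hence $a^z\le\theta^z+\tail_g$. Since $2^j=2\eps\theta_{j-1}$, Lemma~\ref{lem:view}(a) and \eqref{eq:group} give a selected center $y$ with
\[
\dist(x,y)\le6\cdot2^j+\Delta_j+33\eps2^j\le(1+O(\eps))\,a\qquad\text{for all }x\in g.
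\]

Let $Q$ attain the minimum in $\head_g$. For each point of $Q$ take a selected center within $33\eps r$ of it. Assign each $x\in g$ to the nearest among these centers and $y$. If $\dist(x,Q)<\theta$ we use \eqref{eq:power}, and otherwise we use the bound for $y$. In both cases,
\[
\dist(x,\sigma'(x))^z\le(1+O(\eps))\big(\min\{\dist(x,Q),\theta\}^z+\tail_g\big)+O(\eps)r^z .
\]
The average of $\min\{\dist(x,Q),\theta\}^z$ over $x\in g$ is at most $\head_g+\err_g$. Summing over the groups proves the lemma.
\end{proof}

Call $s\in S$ \emph{bad} if $B(s,3\dist(s,F^*))$ is cut at some level $\ell$ with $2^\ell\ge(d/\eps)\dist(s,F^*)$. A ball of radius zero is never cut, so by Lemma~\ref{lem:cut} each $s$ is bad with probability $O(\eps)$. Let $\Bad\subseteq S$ be the set of bad centers. The next lemma is a version of the exchange argument of \cite{CFS21}.

\begin{lemma}[Exchange]\label{lem:exchange}
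There are a solution $F\supseteq\Bad$ and a map $\phi\colon F^*\to F$, both depending on the labels, such that $\E[\ocost(F)]\le\ocost(F^*)+O(\eps)\ocost(S)$ and, for every $f\in F^*$,
\[
\dist(f,\phi(f))\le2\dist(f,S)\quad\text{always},\qquad\Pr[\phi(f)\ne f]=O(\eps).
\]
\end{lemma}
\begin{proof}
Map each $f\in F^*$ to a nearest center of $S$. For each $s$ in the image, let $\iota(s)$ be a preimage nearest to $s$. Pad $F^*$ with dummy elements to size $k$, and extend $\iota$ to an injection from $S$ into the padded set. All these choices are independent of the labels. Let
\[
F:=(F^*\setminus\iota(\Bad))\cup\Bad .
\]
Then $|F|\le k$, and the bound on the opening cost follows by linearity of expectation.

Set $\phi(f):=f$ unless $f\in\iota(\Bad)$, which has probability $O(\eps)$. If $f\in\iota(\Bad)$, let $s$ be the center to which $f$ was mapped. If $s$ is bad, set $\phi(f):=s$. Otherwise $\iota(s)\in F$, and we set $\phi(f):=\iota(s)$. In this case $\dist(f,\iota(s))\le\dist(f,s)+\dist(s,\iota(s))\le2\dist(f,S)$.
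\end{proof}

\begin{lemma}[Good selection]\label{lem:complete}
$\E\big[\min_{\mathbf F}\Psi(\mathbf F)\big]\le(1+O(\eps))\cost(F^*)+O(\eps)\big(W+\ocost(S)\big)$.
\end{lemma}
\begin{proof}
Take $F$ and $\phi$ from Lemma~\ref{lem:exchange}. Both $F^*$ and $S$ meet every piece, and hence so does $F$. We use the selection that Lemma~\ref{lem:view}(b) gives for $F$. It suffices to show for each group $g$ that
\begin{equation}\label{eq:goal}
\E[\head_g+\tail_g]\le\frac{1+O(\eps)}{|g|}\sum_{x\in g}\dist(x,F^*)^z+O(\eps)r^z .
\end{equation}

\paragraph{A bound that always holds.}
Let $f_g\in F^*$ be nearest to $s_g$, and put
\[
\delta:=\dist(s_g,f_g),\qquad a:=\delta+\dist(f_g,\phi(f_g)),\qquad a':=(1+16\eps)a+6r .
\]
The value $\delta$ is not random. We have $\delta\le a\le3\delta$, and $a=\delta$ with probability $1-O(\eps)$. Let $y:=s_g$ if $s_g$ is bad, and $y:=\phi(f_g)$ otherwise. Then $y\in F$ and $\dist(s_g,y)\le a$. Moreover,
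\begin{equation}\label{eq:visible}
y\in C_i(g)\qquad\text{whenever }i_g\le i\le L+1\text{ and }\theta_i\ge a .
\end{equation}
This is trivial if $y=s_g$. Otherwise $s_g$ is not bad, and $2^{i+h}\ge(d/\eps)\delta$ by \eqref{eq:h}, so $B(s_g,3\delta)$ is not cut at any level $\ell\ge i+h$.

We claim that $\psi_i(\Delta_i)\le\psi_i(a')$ for all $i>i_g$. If $\theta_i<a$, then $\psi_i(a')$ is the maximum of $\psi_i$. If $\theta_i\ge a$, then \eqref{eq:visible}, \eqref{eq:group} and Lemma~\ref{lem:view}(b) give
\[
\Delta_i\le3\cdot2^i+a+16\eps2^i\le a+8\eps\theta_{i-1}.
\]
So either $\Delta_i\le\theta_{i-1}$ and $\psi_i(\Delta_i)=0$, or $\Delta_i\le a/(1-8\eps)\le a'$. This proves the claim.

Similarly, $\head_g\le\min\{a',\theta\}^z$. This is clear if $\theta<a$. If $\theta\ge a$, take $Q=\{\tilde y\}$ and note that $\dist(x,\tilde y)\le5r+a+16\eps r\le a'$ for $x\in Z_g$. The sum of the $\psi_i(a')$ telescopes, and we obtain
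\begin{equation}\label{eq:fallback}
\tail_g\le(a')^z-\min\{a',\theta\}^z,\qquad\head_g+\tail_g\le(a')^z .
\end{equation}

\paragraph{Case 1: $\delta\ge\theta/4$.}
Here $r\le4\eps\delta$. So $a'\le(1+40\eps)a$, and $\E[(a')^z]\le(1+O(\eps))\delta^z$. Every $x\in g$ has $\dist(x,F^*)\ge\delta-5r\ge(1-20\eps)\delta$. Thus \eqref{eq:fallback} implies \eqref{eq:goal}.

\paragraph{Case 2: $\delta<\theta/4$.}
Here $a'\le(\frac34+18\eps)\theta\le\theta$, so $\tail_g=0$ by \eqref{eq:fallback}. For $x\in g$ we have $\dist(s_g,\pi(x))\le10r+\delta\le\theta/2$. Hence $\diam(g\cup\pi(g))\le\theta$. Definition~\ref{def:sdim}, with accuracy $\eps^2$, gives a set $F_g^*\subseteq\pi(g)$, independent of the labels, with $|F_g^*|\le b$ and
\begin{equation}\label{eq:few}
\dist(x,F_g^*)\le\dist(x,F^*)+\eps r\qquad\text{for all }x\in g.
\end{equation}
Each $f\in F_g^*$ has $\dist(f,\phi(f))\le2\dist(f,s_g)\le\theta$, so $\phi(F_g^*)\subseteq B(s_g,2\theta)$.

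By Lemma~\ref{lem:cut} and \eqref{eq:h}, this ball is cut at some level $\ell\ge i_g+h$ with probability $O(\eps)$. In that event we use \eqref{eq:fallback}. For every $x\in g$ we have $\delta\le\dist(x,F^*)+5r$, and so $(a')^z=O(\dist(x,F^*)^z+r^z)$. The contribution of this event is therefore covered by the $O(\eps)$ terms of \eqref{eq:goal}.

Otherwise $\phi(F_g^*)\subseteq C_{i_g}(g)$. Take $Q=\{\tilde v:v\in\phi(F_g^*)\}$. By Lemma~\ref{lem:view}(b), \eqref{eq:power} and the definition of $\err_g$,
\begin{equation}\label{eq:uncut}
\head_g\le(1+O(\eps))\Big(\frac1{|g|}\sum_{x\in g}\dist(x,\phi(F_g^*))^z+\err_g\Big)+O(\eps)r^z .
\end{equation}
The right side is nonnegative, so it is enough to bound its unconditional expectation. Fix $x\in g$ and a nearest center $f\in F_g^*$. With probability $1-O(\eps)$ we have $\phi(f)=f$. In all cases $\dist(x,\phi(f))\le\dist(x,f)+2\dist(f,s_g)\le3\dist(x,f)+10r$. With \eqref{eq:few} and \eqref{eq:power}, this gives
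\[
\E\big[\dist(x,\phi(F_g^*))^z\big]\le(1+O(\eps))\dist(x,F^*)^z+O(\eps)r^z .
\]
Substituting this and Lemma~\ref{lem:sample} into \eqref{eq:uncut} proves \eqref{eq:goal}.
\end{proof}

\subsection{The Algorithm}

\paragraph{Dynamic program.}
It remains to minimize $\Psi$. The rounding of values in the proof below follows \cite{CFS21}.

\begin{lemma}\label{lem:dp}
A selection $\widehat{\mathbf F}$ with $\Psi(\widehat{\mathbf F})\le(1+\eps)\min_{\mathbf F}\Psi(\mathbf F)+2\eps$ can be computed in time $K^{(d/\eps)^{O(d)}}\tilde O(n)$.
\end{lemma}
\begin{proof}
Write $\Psi$ as a sum of \emph{local costs}. The local cost of $C$ consists of $\ocost(F_C)$ and of the weighted heads and tail summands that refer to $V_C$.

We first bound the sizes of the sets $F_C$. Take an optimal selection. At each node $C$, the heads are attained by at most $P$ sets $Q$, and the tail summands by the nearest points in $V_C$ of at most $P$ net points. Call these at most $P(b+1)$ points the \emph{witnesses} of $C$. In each nonempty set $F_{C'}$, keep one arbitrary center and the witnesses of the ancestors fewer than $w$ levels above $C'$, and delete the rest. The same nodes are occupied as before, and every view retains its witnesses. So $\Psi$ does not increase. We may thus require
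\[
|F_C|\le1+wP(b+1)=(d/\eps)^{O(d)}\qquad\text{for all }C.
\]

A \emph{state} of $C$ specifies such a set $F_{C'}$ for each descendant fewer than $w$ levels below $C$, and an occupancy bit for each descendant at most $w$ levels below $C$. The bit of $C$ must be set exactly when $F_C\ne\emptyset$ or the bit of a child is set. There are $2^{O(dw)}=(d/\eps)^{O(d)}$ such descendants, and hence $K^{(d/\eps)^{O(d)}}$ states. The state determines $V_C$ and the local cost of $C$. Since $|V_C|\le(d/\eps)^{O(d)}$ and $M\le K$, all local costs can be evaluated by enumeration within the claimed time.

States of a node and of its child are \emph{compatible} if they agree on their common entries. The nodes whose states contain a given entry form a path. So compatible states for all nodes, with all root bits set and at most $k$ centers in total, correspond exactly to the selections that obey the size bound.

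Add $\eps/(n(L+2))$ to every local cost. This raises $\Psi$ by at most $\eps$, and all partial sums now lie between $(\eps/N)^{O(1)}$ and $(N/\eps)^{O(1)}$. For each node and state we store a table of pairs (number of centers, value), each realized by compatible states on the subtree. To \emph{thin} a table, delete the pairs with more than $k$ centers. Then, among the pairs whose values lie between two consecutive powers of $1+\eps'$, keep only one with the fewest centers.

The table of a state of $C$ is computed as follows. For each child, take the union of the tables of its compatible states, and thin it. Combine the children along a balanced binary tree, each time forming all sums of two pairs and thinning. Finally add $|F_C|$ and the local cost of $C$. The roots are combined in the same way, using only states whose bit is set. We return the selection of least value with at most $k$ centers.

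A thinning step replaces a pair by one with no more centers and at most $1+\eps'$ times the value. Each path from a leaf to the final table contains $O(\log^2N)$ thinning steps. So $\eps'=\Theta(\eps/\log^2N)$ loses a factor of at most $1+\eps$, and thinned tables have size $(\eps^{-1}\log N)^{O(1)}$.
\end{proof}

\paragraph{The complete algorithm.}
Apply Lemma~\ref{lem:aspect} and the preprocessing that follows it. Then perform $O(1/\eps)$ independent \emph{trials}. A trial builds the nets of Lemma~\ref{lem:nets} and runs $O(\log N)$ rounds, starting from $(S_0,\sigma_0)$. Each round draws labels and samples, builds the forest and the candidate lists, and applies Lemmas~\ref{lem:dp} and~\ref{lem:sound} to obtain the next assigned solution. The output is the cheapest assigned solution found.

\subsubsection{Proof of Correctness}\label{sec:correct}

\begin{proof}[Proof of Theorem~\ref{thm:main} (correctness)]
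Combine Lemmas~\ref{lem:sample}, \ref{lem:sound}, \ref{lem:complete} and~\ref{lem:dp} with \eqref{eq:scale} and \eqref{eq:W}. Given the nets and $(S,\sigma)$, one round yields
\[
\E[\cost(S',\sigma')]\le(1+O(\eps))\cost(F^*)+O(\eps)\Big(\cost(S,\sigma)+\sum_{x\in X}2^{z\lev(x)}\Big).
\]
Let $\mu_j$ be the expected cost after $j$ rounds, where the expectation now includes the nets. By Lemma~\ref{lem:nets}(3), there is a constant $c_1$ with
\[
\mu_{j+1}\le(1+c_1\eps)\cost(F^*)+c_1\eps\,\mu_j .
\]
We may assume $c_1\eps\le\frac12$, and we have $\mu_0\le N^{c_0}\cost(F^*)$. So after $O(\log N)$ rounds, $\mu_j\le(1+c_2\eps)\cost(F^*)$ for a constant $c_2$. By Markov's inequality, a trial ends with cost at most $(1+2c_2\eps)\cost(F^*)$ with probability $\Omega(\eps)$. One of $O(1/\eps)$ trials therefore does so with probability at least $0.99$. Together with Lemma~\ref{lem:aspect}, the success probability exceeds $0.9$.
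\end{proof}

\subsubsection{Time Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main} (time complexity)]
Labels are read from the lists of Lemma~\ref{lem:nets}. The forest and the homes are found by following labels down from the roots. This takes time $2^{O(d)}(L+h)\cdot\tilde O(N)$. To build the candidate lists, each center is compared with at most $K$ others on at most $K$ test points. The assignment in Lemma~\ref{lem:sound} compares each client with $b+1$ centers. Hence a round takes time $K^{(d/\eps)^{O(d)}}\tilde O(N)$. Finally,
\[
\log K=O\big(H\,(d\log(d/\eps)+\log H)\big),
\]
and there are $O(\eps^{-1}\log N)$ rounds in total. This gives the bound $2^{2^t}\tilde O(N)$ with $t=O(d\log(d/\eps)+\log H)$.
\end{proof}

\section{Applications}

\subsection{Partially Doubling Metrics and Their Sums}

\begin{lemma}\label{lem:sum}
Let $\dist=\dist_1+\dist_2$, where $(X,\dist_1)$ and $(Y,\dist_2)$ have doubling dimension at most $\ddim$. Then every solution has service dimension at most $8\ddim$. For every $\eta\in(0,1]$, the $\eta$-entropy is $(2/\eta)^{O(\ddim+1)}$. Moreover, in any instance, every solution $F$ has $\sdim(F)\le8\ddim(F)$.
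\end{lemma}
\begin{proof}
Consider a set of clients and centers of diameter at most $R$, and let $J:=(16/\eta)^{\ddim}$. Repeated halving splits the clients into at most $J$ parts of $\dist_1$-diameter at most $\eta R/4$. It also splits the centers into at most $J$ parts of $\dist_2$-diameter at most $\eta R/4$.

For the service dimension, apply this to $A\cup\pi_F(A)$. Classify $x\in A$ by the part of $x$ and the part of $\pi_F(x)$. There are at most $J^2\le(2/\eta)^{8\ddim}$ classes. Let $x,x'$ be in the same class, with nearest centers $y,y'$. Exchanging $x$ and $x'$ in the $\dist_1$ terms, and $y$ and $y'$ in the $\dist_2$ terms, gives
\[
\dist(x,y')+\dist(x',y)\le\dist(x,y)+\dist(x',y')+\eta R .
\]
Since $\dist(x',y)\ge\dist(x',y')$, we get $\dist(x,y')\le\dist(x,F)+\eta R$. So one center per class suffices. The last statement of the lemma is the case $Y=F$ and $\dist_1=0$.

For the entropy, apply the splitting to $Z\cup Y'$ and fix one client in each part of $Z$. Encode $y\in Y'$ by its part and by the numbers $\lfloor4\dist_1(x',y)/(\eta R)\rfloor$ for the fixed clients $x'$. If $y$ and $y'$ have the same code, their distances to any $x\in Z$ differ by at most $3\eta R/4$ in $\dist_1$ and by at most $\eta R/4$ in $\dist_2$. So they are not $\eta R$-distinguished, and $|Y'|\le J(4/\eta+1)^J$.
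\end{proof}

Corollary~\ref{cor:sum} follows from Theorem~\ref{thm:main} with $d=\lceil8\ddim\rceil$ and $\log H=O(\ddim\log(\ddim/\eps))$.

\subsection{The Spaces $\ell_1$ and $\ell_2$ in Arbitrary Dimension}

A metric is of \emph{negative type} if $\dist(u,v)=\|\Phi(u)-\Phi(v)\|^2$ for some map $\Phi$ into a Hilbert space. Both $\ell_1$ and $\ell_2$ are of negative type \cite{Sch38}. The next proof is the perceptron argument for covering numbers of linear classes; compare \cite{Zha02}. The algorithm never computes $\Phi$.

\begin{lemma}\label{lem:negtype}
In a metric of negative type, the $\eta$-entropy is $O(\eta^{-2})$ for every $\eta\in(0,1]$.
\end{lemma}
\begin{proof}
Scale so that $R=1$, identify points with their images under $\Phi$, and move one point of $Z$ to the origin. All points of $Z\cup Y'$ now have norm at most $1$. Let $\delta:=\eta/5$ and $y\in Y'$. Start with $v=0$. While some $x\in Z$ has $|\langle x,y-v\rangle|>\delta$, add $\pm\delta x$ to $v$, with the sign of this inner product. Each step lowers $\|y-v\|^2$ by at least $\delta^2$, so there are at most $\delta^{-2}$ steps.

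Encode $y$ by the final $v$ and by $\lfloor\|y\|^2/\delta\rfloor$. There are at most $(2|Z|+1)^{1/\delta^2}(1/\delta+1)$ codes. Since $\dist(x,y)=\|x\|^2+\|y\|^2-2\langle x,y\rangle$, two centers with the same code have distances to any $x\in Z$ that differ by at most $\delta+4\delta=\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
For finite $Y$, apply Theorem~\ref{thm:main} with $d=\lceil8\ddim\rceil$ and $H=(d/\eps)^{O(1)}$. A distance costs $O(D)$ time.

Now let $Y=\RR^D$ with the Euclidean distance and uniform opening costs, and assume $k\le n$. The end of Appendix~\ref{app:aspect} proves Lemma~\ref{lem:aspect} for this case, with $N=2n$. There the centers of each piece form a Euclidean ball that contains its clients. Labels and homes are defined for all these centers, and the analysis does not need $Y$ to be finite. To build the forest we need only the labels of the anchors, which are computed from the top level down as in Lemma~\ref{lem:nets}. The one remaining step that reads $Y$ is the construction of the lists $Y_C$, and we replace it as follows.

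Let $C$ have level $\ell$, and let $J:=(42\cdot2^{2w})^2=(d/\eps)^{O(1)}$. Let $Y_C$ consist of those averages of $J$ points of $T^+(C)\cup\{s_C\}$, with repetition, that are within $17\cdot2^\ell$ of $s_C$. They are centers of the piece, and (Y1) holds.

For (Y2), let $y$ have home $C$, and let $\bar y$ be its projection onto the convex hull of $T^+(C)\cup\{s_C\}$. No point of the hull is farther from $\bar y$ than from $y$. We use Maurey's argument. Draw $J$ independent points from a distribution on $T^+(C)\cup\{s_C\}$ with mean $\bar y$. By \eqref{eq:test}, their average has expected squared distance at most $(42\cdot2^{\ell+w})^2/J=(2^{\ell-w})^2$ from $\bar y$. So some average $y'$ is within $2^{\ell-w}$ of $\bar y$. It satisfies $\dist(s_C,y')\le\dist(s_C,y)+2^{\ell-w}\le17\cdot2^\ell$, so it lies in $Y_C$ and gives (Y2).

Property (Y3) holds with $K=(wP(M+1)+1)^J$, which leads to the same bound on $t$.
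\end{proof}

\begin{thebibliography}{DHPSY26}
\small
\bibitem[ACKS15]{ACKS15} P.~Awasthi, M.~Charikar, R.~Krishnaswamy, A.~K.~Sinop. The hardness of approximation of Euclidean $k$-means. SoCG 2015.
\bibitem[ARR98]{ARR98} S.~Arora, P.~Raghavan, S.~Rao. Approximation schemes for Euclidean $k$-medians and related problems. STOC 1998.
\bibitem[BBL05]{BBL05} S.~Boucheron, O.~Bousquet, G.~Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab.\ Stat.\ 9, 2005.
\bibitem[BCJ+22]{BCJ22} V.~Braverman, V.~Cohen-Addad, S.~H.-C.~Jiang, R.~Krauthgamer, C.~Schwiegelshohn, M.~B.~Toftrup, X.~Wu. The power of uniform sampling for coresets. FOCS 2022.
\bibitem[CFS21]{CFS21} V.~Cohen-Addad, A.~E.~Feldmann, D.~Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. J.~ACM 68(6), 2021.
\bibitem[CGK+19]{CGKLL19} V.~Cohen-Addad, A.~Gupta, A.~Kumar, E.~Lee, J.~Li. Tight FPT approximations for $k$-median and $k$-means. ICALP 2019.
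\bibitem[Che09]{Che09} K.~Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. SIAM J.~Comput.\ 39(3), 2009.
\bibitem[CKR04]{CKR04} G.~C\u{a}linescu, H.~Karloff, Y.~Rabani. Approximation algorithms for the 0-extension problem. SIAM J.~Comput.\ 34(2), 2004.
\bibitem[CKSS26]{CKSS26} V.~Cohen-Addad, Karthik C.~S., D.~Saulpic, C.~Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.
\bibitem[DHPSY26]{DHPSY26} A.~Driemel, J.~H\"ockendorff, I.~Psarros, C.~Sohler, D.~Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.
\bibitem[FRS19]{FRS19} Z.~Friggstad, M.~Rezapour, M.~R.~Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. SIAM J.~Comput.\ 48(2), 2019.
\bibitem[GK99]{GK99} S.~Guha, S.~Khuller. Greedy strikes back: improved facility location algorithms. J.~Algorithms 31(1), 1999.
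\bibitem[HJKY25]{HJKY25} L.~Huang, S.~H.-C.~Jiang, R.~Krauthgamer, D.~Yue. Near-optimal dimension reduction for facility location. STOC 2025.
\bibitem[HM06]{HM06} S.~Har-Peled, M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM J.~Comput.\ 35(5), 2006.
\bibitem[JMS02]{JMS02} K.~Jain, M.~Mahdian, A.~Saberi. A new greedy approach for facility location problems. STOC 2002.
\bibitem[KR07]{KR07} S.~G.~Kolliopoulos, S.~Rao. A nearly linear-time approximation scheme for the Euclidean $k$-median problem. SIAM J.~Comput.\ 37(3), 2007.
\bibitem[KSS10]{KSS10} A.~Kumar, Y.~Sabharwal, S.~Sen. Linear-time approximation schemes for clustering problems in any dimensions. J.~ACM 57(2), 2010.
\bibitem[Sch38]{Sch38} I.~J.~Schoenberg. Metric spaces and positive definite functions. Trans.\ Amer.\ Math.\ Soc.\ 44, 1938.
\bibitem[Tal04]{Tal04} K.~Talwar. Bypassing the embedding: algorithms for low dimensional metrics. STOC 2004.
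\bibitem[Zha02]{Zha02} T.~Zhang. Covering number bounds of certain regularized linear function classes. J.~Mach.\ Learn.\ Res.\ 2, 2002.
\end{thebibliography}

\appendix
\section{Bounding the Number of Scales}\label{app:aspect}

We adapt the low-quality spanner of Har-Peled and Mendel \cite{HM06}. Let $\rho:=\max_x\dist(x,F^*)$, so that $\rho^z\le\cost(F^*)$. The clients behave like a doubling set only at scales above $\rho$, and $\rho$ is unknown. When the search for a separating ring fails, the current scale must be $O(\rho)$, and we contract instead.

\begin{proof}[Proof of Lemma~\ref{lem:aspect}]
Let $\alpha:=2^{-9d}$. We build a graph $G$ on $X\cup Y$, whose edge lengths are distances, by a recursion that starts with $A=X\cup Y$. Suppose $A$ contains $n_A\ge1$ clients. If $n_A=1$, join that client to all of $A$ and stop.

Otherwise, for a client $q\in A$, let $r(q)$ be the least radius such that $B(q,r(q))$ contains at least $\alpha n_A$ clients of $A$. Sample $O(\alpha^{-1}\log N)$ clients of $A$, and let $p$ be the sample with the least value $r:=r(p)$. Join $p$ to all of $A$, and do one of the following.
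\begin{itemize}
\item \emph{Contract.} If $B(p,2r)$ contains more than $n_A/2$ clients of $A$, remove these clients, except $p$, from $A$ and recurse.
\item \emph{Split.} Otherwise choose $r'\in[r,2r]$ such that no point of $A$ has distance from $p$ in $(r',r'+r/N]$. Such a value exists by the pigeonhole principle. Recurse on $A\cap B(p,r')$ and on $A\setminus B(p,r')$.
\end{itemize}
Each recursive call has between $1$ and $(1-\alpha)n_A$ clients. So the depth is $O(\alpha^{-1}\log N)$, there are $O(n)$ calls, and the time is $2^{O(d)}\tilde O(N)$.

\paragraph{Contractions are short.}
In a given call, let $r_0:=\min_qr(q)$. At least $\alpha n_A$ clients $q$ have $r(q)\le2r_0$. So with probability at least $0.99$ we have $r\le2r_0$ in every call, and we assume this. Suppose that $r>16\rho$. By Lemma~\ref{lem:packing}, with radius $r/16$ and $\kappa=64$, the clients of $A\cap B(p,2r)$ split into at most $132^d$ sets of diameter at most $r/4<r_0$. Each of these has fewer than $\alpha n_A$ clients, so there are at most $n_A/2$ in total. Hence every contraction has $r\le16\rho$.

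\paragraph{Paths.}
Let $\Gamma:=192N^2$. We claim that every client $x$ is joined to every point $u$ by a path whose edges have length at most $\Gamma(\dist(x,u)+\rho)$. Follow the pair through the recursion. When one of its members is removed, replace it by $p$, along an edge of length at most $32\rho$. This happens at most $2n$ times, so the distance $\delta$ within the pair stays at most $\dist(x,u)+64N\rho$. The pair always contains a client. If it reaches a call with $n_A=1$, its members are equal or adjacent. Otherwise it is separated by a split, and then $r\le N\delta$. Both members are then joined to $p$ by edges of length at most $(2N+1)\delta$. This proves the claim.

\paragraph{The initial solution.}
Let $G_\tau$ consist of the edges of length at most $\tau$. Call $\tau\ge0$ \emph{feasible} if at most $k$ components of $G_\tau$ contain clients, and each of them contains a center of opening cost at most $\tau^z$. Feasibility is monotone and $G$ is connected. We find the least feasible $\tau$ by binary search over the edge lengths and the values $\ocost(y)^{1/z}$. By the claim, each client $x$ reaches $\pi(x)$ by edges of length at most $2\Gamma\rho$. Hence $\tau\le3\Gamma\cost(F^*)^{1/z}$. Open a cheapest center in each component of $G_\tau$ that has clients, and assign these clients to it. This gives $(S_0,\sigma_0)$, of cost
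\[
U\le n(N\tau)^z+n\tau^z\le N^{O(1)}\cost(F^*).
\]

\paragraph{The pieces.}
Add the edges $\{x,\sigma_0(x)\}$ to $G$. They have length at most $U^{1/z}$. Let the pieces be the components of $G_{\tau'}$ for $\tau':=3\Gamma U^{1/z}$. They have diameter at most $N\tau'$, and each client $x$ shares its piece with $\sigma_0(x)$. If $\cost(F^*)<U$, then $\rho\le U^{1/z}$, so $x$ also shares its piece with $\pi(x)$.
\end{proof}

\paragraph{Centers anywhere in $\RR^D$.}
Run the construction with a copy of $X$ in place of $Y$, so that $N=2n$. The claim on paths still holds, since it uses $F^*$ only through Lemma~\ref{lem:packing}. Two clients with the same nearest center in $F^*$ are within $2\rho$ of each other, so they are connected by edges of length at most $3\Gamma\rho$. The same is true for a client and its copy. As opening costs are uniform, we again get $\tau\le3\Gamma\cost(F^*)^{1/z}$.

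If $\cost(F^*)<U$, the clients of each $f\in F^*$ lie in a single piece. As the centers of a piece, take a private copy of the Euclidean ball of radius $N\tau'+U^{1/z}$ around one of its clients. Regard each center of $F^*$ or $S_0$ as a point of the copy that belongs to its clients. All conclusions of Lemma~\ref{lem:aspect} then hold.

\end{document}
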